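# A Priori Bounds Are Necessary for Pan-Private Gaussian Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A trusted curator can estimate an arbitrary Gaussian $\mathcal N(0,\Sigma)$ in $\mathbb R^d$ under $(\varepsilon,\delta)$-differential privacy, with a sample size that does not depend on the condition number of $\Sigma$. We show that this fails once the curator's memory must also be private. Given a bound $\mathbb I\preceq\Sigma\preceq K\mathbb I$ with $K\le e^d$, the sample complexity of pan-private preconditioning is $\min\{d^{3/2}\log K/\varepsilon,\ d/\delta\}$, up to factors polylogarithmic in $d$ and $1/\delta$. Given no bound, it is $\Theta(d/\delta)$ for every $d\ge3$, so the best algorithm simply keeps each record in the clear with probability $\delta$. The main tools are a conditional mutual information that remains controlled under approximate privacy, and a concentration inequality for the predictive density of an arbitrary mixture of centered Gaussians.

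## 1 Introduction

The simplest differentially private estimators [DMNS06] clip each record, add up the results, and perturb the sum. To choose the clipping region, the analyst must know roughly where the data lie. For a Gaussian $\mathcal N(0,\Sigma)$, this knowledge is usually expressed as a bound $\mathbb I\preceq\Sigma\preceq K\mathbb I$. Non-private estimators need no such bound.

Two kinds of algorithm reduce the dependence on $K$.

1. *Iterative algorithms* use each noisy sum to improve the clipping region for the next. The recursive preconditioner of Kamath, Li, Singhal, and Ullman [KLSU19] takes $O(\log K)$ such steps.
2. *Stability-based algorithms* first compute non-private estimates from many records together, and then release something on which those estimates agree. In this way Kamath, Mouzakis, Singhal, Steinke, and Ullman [KMSSU22] removed the dependence on $K$ entirely, in polynomial time, as did [AL22, KMV22].

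The difference is usually attributed to the privacy definition. Packing arguments force a dependence on $K$ under pure privacy, and they stop applying under approximate privacy. There is a second difference, however. Algorithms of the first kind can be run so that each record is discarded as soon as it is read. Algorithms of the second kind need a curator who is trusted to hold raw data.

*Pan-privacy* [DNPRY10, AJM20] isolates this second difference. The algorithm reads the records one at a time, in the clear, and may use unlimited time and memory. The contents of its memory at any single moment must be differentially private. The model contains the sequentially interactive local model. It also contains adaptive secure-aggregation protocols in which each user contributes once and the noise is independent of the data.

Approximate privacy remains powerful in this model. It permits histograms whose error is independent of the number of bins [BC20], and histograms are the tool that removes a priori bounds in one dimension [KV18]. We ask whether it also permits estimating an unbounded Gaussian and, if not, what the bound $K$ costs.

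### 1.1 Results

We study the basic step of Gaussian estimation. A matrix $A$ is a *$\kappa$-preconditioner* for $\Sigma$ if $A\Sigma A^T$ has condition number at most $\kappa$. A Gaussian within a small constant total variation distance of $\mathcal N(0,\Sigma)$ yields a $2$-preconditioner, so our lower bounds also apply to learning.

Let $n^*(d,K)$ be the least number of samples with which an $(\varepsilon,\delta)$-pan-private algorithm finds a $2$-preconditioner with probability $2/3$, for every $\mathbb I\preceq\Sigma\preceq K\mathbb I$. The case $K=\infty$ allows every positive-definite $\Sigma$. Throughout, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon^2$, and $c,C,K_0$ denote positive absolute constants.

**Theorem 1.1.** *For $K_0\le K\le e^d$,*
$$
c\cdot\min\left\{\frac{d^{3/2}\log K}{\varepsilon\log^3 d},\ \frac d\delta\right\}\ \le\ n^*(d,K)\ \le\ C\cdot\min\left\{\frac{d^{3/2}\log K\sqrt{\log(2/\delta)}}{\varepsilon},\ \frac d\delta\right\}.
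$$

The lower bound is our contribution. The first upper bound is the recursive preconditioner of [KLSU19], run on fresh samples in each round. The second is the trivial algorithm that stores each record with probability $\delta$. In this range, no pan-private algorithm substantially improves on the better of the two.

Our second result covers every $K$.

**Theorem 1.2.** *For $d\ge3$ and $K\ge K_0$,*
$$
n^*(d,K)\ \ge\ c\cdot\min\left\{\frac{d\log K}{\varepsilon\log\log K},\ \frac d\delta\right\}.
$$
*Moreover, $n^*(d,\infty)=\Theta(d/\delta)$.*

Already in three dimensions, the cost of an unbounded Gaussian therefore rises from polylogarithmic in $1/\delta$ in the central model to linear in $1/\delta$. Since meaningful privacy requires $\delta\ll1/n$, there is no meaningful pan-private estimator without a priori bounds.

The algorithm of [KMSSU22] computes its non-private estimates on subsamples of at least $d$ records. Our third result shows that about this many records must be seen together. Suppose that each element of the stream is a block of $k$ independent samples, and that privacy protects whole blocks.

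**Theorem 1.3.** *If $k\ge d$, then $d^{5/2}\cdot\mathrm{polylog}(d,1/\delta)/\varepsilon$ blocks suffice to pan-privately find a $2$-preconditioner for an arbitrary positive-definite $\Sigma$. If $1\le k\le d-2$ and $K\ge K_0\big(d/(d-1-k)\big)^3$, then the number of blocks must be at least*
$$
c\,(d-1-k)\cdot\min\left\{\frac{\log K}{\varepsilon(k+\log\log K)},\ \frac1{k\delta}\right\}.
$$

All of these lower bounds hold even for finding a $\sqrt K$-preconditioner. When $K=\infty$, they hold for any fixed $\kappa$.

| Reference | Model | Samples for preconditioning |
|---|---|---|
| Empirical covariance | Non-private | $\Theta(d)$ |
| [KLSU19] | Central | $\tilde O(d^{3/2}\sqrt{\log K}/\varepsilon)$ |
| [KMSSU22] | Central, $K=\infty$ | $\tilde O(d^{5/2}/\varepsilon)$ |
| [BHS23] | Central, $K=\infty$ | $\tilde O(d^{3/2}/\varepsilon)$ |
| Theorem 1.1 | Pan-private, $K\le e^d$ | $\tilde\Theta(\min\{d^{3/2}\log K/\varepsilon,\ d/\delta\})$ |
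| Theorem 1.2 | Pan-private, $K=\infty$ | $\Theta(d/\delta)$ |

*Table 1: Preconditioning under $(\varepsilon,\delta)$-privacy. Tildes hide polylogarithmic factors.*

Some gaps remain. For finite $K>e^d$, our bounds determine the dependence on $K$ up to $\log\log K$ factors, but they leave a factor of up to about $\sqrt d$. We do not treat blocks of size exactly $d-1$, or algorithms that make several passes.

### 1.2 Overview of Techniques

Let $S_t$ be the state after the $t$-th record $X_t$. Draw $\Sigma$ from a prior under which preconditioning requires about $d^2\log K$ nats of information. We would like to show that $I(\Sigma;S_t)$ grows slowly, but this is false. Under approximate privacy, a histogram can extract arbitrarily much information from few records [BC20]. For this reason, earlier lower bounds for approximate pan-privacy avoided tracking mutual information [CU21].

We instead give the analysis some *ghost samples* $W_1,\dots,W_j$ from $\mathcal N(0,\Sigma)$, which the algorithm never sees, and track
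$$
I(\Sigma;S_t\mid W_1,\dots,W_j).
$$
A histogram reveals features that many records share, and the ghosts have typically revealed those already. On the other hand, $d/4$ ghosts leave a constant fraction of the required information undetermined.

The increments of this potential have a useful form. The posterior of $\Sigma$, given the state and the ghosts, defines a predictive density for a new sample. We show that the increment at time $t$ is at most the *generalization gap* of this density: its log-likelihood on $X_t$ minus its log-likelihood on a fresh sample. Privacy bounds the gap by $\varepsilon$ times the fluctuation of the log-likelihood, plus a term proportional to $\delta$.

What remains is a question about Gaussian mixtures that does not involve privacy. The log-likelihood ranges over an interval of length about $d\log K$, and the algorithm controls the posterior. Nevertheless, the fluctuation is almost as small as for a single Gaussian, where it is $\sqrt{d/2}$.

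**Theorem 1.4 (Informal).** *Draw $\Sigma$ from any prior on $\{\mathbb I\preceq\Sigma\preceq e^d\,\mathbb I\}$. Average the predictive log-density of a point $w$ over the ghosts and over their number $j\in[d/8,d/4]$. As a function of $w\sim\mathcal N(0,\Sigma)$, this average has expected standard deviation $O(\sqrt d\log^3d)$.*

The proof has three steps.

1. The joint density of the samples is invariant under rotations that mix the samples. This makes the Hermite coefficients of the average decay rapidly.
2. A linear combination of samples can be predicted in two ways. Comparing them and telescoping over $j$ shows that a smoothed version of the average varies by only $\tilde O(d)$ on an entire ball of radius $O(\sqrt d)$.
3. Bernstein's inequality for polynomials turns these two facts into a bound of $\tilde O(\sqrt d)$ on the Frobenius norm of the Hessian, which controls the variance.

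For Theorems 1.2 and 1.3 we use a prior with a single thin direction. There one ghost block suffices, and a shorter argument bounds the fluctuation by $O(k+\log\log K)$.

### 1.3 Related Work

**Private Gaussian Estimation.** Karwa and Vadhan [KV18] removed a priori bounds in one dimension, and Aden-Ali, Ashtiani, and Kamath [AAK21] did so non-constructively in general. Efficient algorithms were given in [KMSSU22, AL22, KMV22] and improved in [HKMN23, BHS23]. Bie, Kamath, and Singhal [BKS22] showed that $d+1$ public samples can replace the bounds, a threshold that resembles Theorem 1.3.

Fingerprinting arguments give a lower bound of $\tilde\Omega(d^{3/2}/\varepsilon)$ for estimation to small constant spectral error [KMS22, Nar24, PH24]. These arguments hold in the central model, so they cannot grow without limit in $K$ when $\delta$ is fixed.

**Lower Bounds for Pan-Privacy.** Amin, Joseph, and Mao [AJM20] proved information-theoretic lower bounds for pure pan-privacy. The work closest to ours is that of Cheu and Ullman [CU21], who separated approximate pan-privacy from central privacy for selection and agnostic parity learning. They show that the algorithm cannot distinguish a random member of a hard family from the average of the family. In our problem the algorithm makes steady progress, and the task is to bound its rate.

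**Memory-Bounded Regression.** Lower bounds that grow with the target precision are known for streaming regression with subquadratic memory [SSV19, Ope26]. The latter work proves an $\Omega(d\log(1/\alpha))$ bound for error $\alpha$, and also conditions on linear measurements of the unknown vector. Our algorithms have unlimited memory, so those results do not apply.

**Sources of Our Tools.** Conditioning mutual information on ghost data was used in a different way by Steinke and Zakynthinou [SZ20]. The fact that privacy bounds generalization gaps is standard [BNSSSU16]. Averaging over the number of revealed samples is the idea behind the pinning lemma [Mon08, RT12]. Lemma 4.3 is a Gaussian form of the smoothing effect of random subspaces [KR11], and the moment computation in Section 4.3 resembles those for spiked models [PWBM18]. Lemma 5.1 is in the spirit of Kaufman's proof of Marstrand's projection theorem [Kau68].

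### 1.4 Organization of the Paper

Section 2 fixes the model. Section 3 introduces the potential, and Section 4 proves the concentration inequality. Section 5 derives all the lower bounds. The upper bounds, which adapt known algorithms, are in Appendix A.

## 2 Preliminaries

Logarithms are natural. We write $|x|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Let $\mathcal S_K=\{\Sigma:\mathbb I\preceq\Sigma\preceq K\mathbb I\}$.

### 2.1 Pan-Privacy Preliminaries

Random variables $Y,Y'$ are *$(\varepsilon,\delta)$-close* if $\Pr[Y\in E]\le e^\varepsilon\Pr[Y'\in E]+\delta$ for every event $E$, and vice versa.

An online algorithm starts in a state $S_0$ that is independent of the data. It computes $S_t$ from $S_{t-1}$, the element $X_t$, and fresh randomness. It computes its output from $S_n$. States lie in an arbitrary standard Borel space.

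**Definition 2.1** ([DNPRY10, AJM20]). An online algorithm is *$(\varepsilon,\delta)$-pan-private* if, for every $t$ and every two streams that differ in one element, the pairs $(S_t,\text{output})$ in the two executions are $(\varepsilon,\delta)$-close.

Our lower bounds use only the following consequence.

**(P)** For every fixed $X_1,\dots,X_{t-1}$, the states $S_t$ obtained from any two values of $X_t$ are $(\varepsilon,\delta)$-close.

For example, consider a protocol that in each round publishes $Z+\sum_iR_i(X_i)$, summing over a new group of users. The randomized maps $R_i$ and the law of the noise $Z$ may depend on earlier rounds. If each map $x\mapsto Z+R_i(x)$ is $(\varepsilon,\delta)$-differentially private, then the transcript together with the current noisy partial sum satisfies (P).

**Lemma 2.2.** *Let $\Sigma$ be random. Given $\Sigma$, let $X_1,\dots,X_t,W$ be i.i.d. Under (P), the triples $(\Sigma,S_t,X_t)$ and $(\Sigma,S_t,W)$ are $(\varepsilon,\delta)$-close.*

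*Proof.* Let $S_t'$ be the state obtained when $X_t$ is replaced by $W$. Conditioning on $\Sigma$ and all the elements shows that $(\Sigma,S_t,X_t)$ and $(\Sigma,S_t',X_t)$ are close. By symmetry, the latter has the law of $(\Sigma,S_t,W)$. ∎

**Lemma 2.3.** *Let $Y,Y'$ be integrable and $(\varepsilon,\delta)$-close. Suppose that $\mathbb Ee^{Y/4}\le e^H$ and $\mathbb Ee^{-Y'/4}\le e^H$ for some $H\ge0$. Then*
$$
\mathbb EY-\mathbb EY'\le2\varepsilon\,\mathbb E|Y'|+8\delta H+16\varepsilon .
$$

*Proof.* For $u\ge0$, closeness and Markov's inequality give
$$
\begin{aligned}
\Pr[Y>u]-\Pr[Y'>u]&\le(e^\varepsilon-1)\Pr[Y'>u]+\min\{\delta,e^{H-u/4}\},\\
\Pr[Y'<-u]-\Pr[Y<-u]&\le(1-e^{-\varepsilon})\Pr[Y'<-u]+\min\{\delta,e^{H-u/4}\}.
\end{aligned}
$$
Integrate over $u$ and add. Each minimum integrates to $4\delta(H+\log(1/\delta)+1)$. Finally, both $\delta$ and $\delta\log(1/\delta)$ are at most $\sqrt\delta\le\varepsilon$. ∎

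### 2.2 Useful Inequalities

**Fact 2.4 (Donsker–Varadhan).** For distributions $\nu,P$ and a $\nu$-integrable function $h$,
$$\mathbb E_\nu h\le\mathrm{KL}(\nu\|P)+\log\mathbb E_Pe^h.$$

For a function of standard Gaussian variables, $\|\cdot\|_2$ denotes the $L^2$ norm. Write $\psi=\sum_i\psi^{(i)}$ for the orthogonal decomposition by Hermite degree, and $\psi^{(\ge q)}=\sum_{i\ge q}\psi^{(i)}$.

**Fact 2.5 (Hermite expansions).** Let $x,z\sim\mathcal N(0,\mathbb I)$ be independent, and let $\psi\in L^2$. For $|\rho|\le1$,
$$
\mathbb E_z\,\psi\big(\rho x+\sqrt{1-\rho^2}\,z\big)=\sum_i\rho^i\psi^{(i)}(x).
$$
The function $F(x)=\mathbb E_z\psi((x+z)/\sqrt2)$ is entire, and its tensor of $q$-th derivatives satisfies
$$
\mathbb E_x\|\nabla^qF(x)\|_F^2=q!\sum_{i\ge q}\binom iq2^{-i}\|\psi^{(i)}\|_2^2\ \le\ q!\,\|\psi^{(\ge q)}\|_2^2 .
$$

**Fact 2.6 (Even moments).** Let $q$ be even. If $a,a'$ are independent uniform unit vectors in $\mathbb R^m$, then $\mathbb E\langle a,a'\rangle^q\le(q-1)!!\,m^{-q/2}$. If $\xi_i$ are independent uniform signs, then $\mathbb E(\sum_i\gamma_i\xi_i)^q\le(q-1)!!\,|\gamma|^q$.

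**Fact 2.7 (Bernstein).** If $P$ is a polynomial of degree at most $D$, then $|P''(0)|\le D^2\max_{[-1,1]}|P|$.

The last fact follows by applying Bernstein's inequality twice to the trigonometric polynomial $P(\sin\theta)$.

## 3 Conditional Information

In this section, $\Sigma$ is drawn from a prior on $\mathcal S_K$. Given $\Sigma$, the ghosts are independent of each other, of the stream, and of the algorithm's coins. We write $W_{1:j}=(W_1,\dots,W_j)$.

### 3.1 The Information in a Preconditioner

Our hard instances lie close to a random subspace. Let $d=p+r$ with $1\le r\le p$. Let $K\ge625$ and $\sigma=25/\sqrt K$. Draw $B\in\mathbb R^{r\times p}$ with i.i.d. $\mathcal N(0,1/p)$ entries, conditioned on $\|B\|\le4$. This event has probability at least $1/2$, because $\mathbb E\|B\|\le2$ before conditioning. Set
$$
\Lambda=\begin{pmatrix}\mathbb I&0\\B&\sigma\mathbb I\end{pmatrix},\qquad\Sigma=\frac{25}{\sigma^2}\Lambda\Lambda^T .
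$$
Since $\|\Lambda\|\le5$ and $\|\Lambda^{-1}\|\le5/\sigma$, we have $\Sigma\in\mathcal S_K$. Call this prior $\mu_{p,r}$. Up to a known scalar, a sample is a pair $(x,Bx+\sigma z)$ with $x,z$ standard Gaussian.

**Lemma 3.1.** *Let $\Sigma\sim\mu_{p,r}$, and let $\mathbf W$ consist of $j<p$ samples from $\mathcal N(0,\Sigma)$. If $A$ is a $\kappa$-preconditioner for $\Sigma$ with probability at least $2/3$, then*
$$
I(\Sigma;A\mid\mathbf W)\ \ge\ \frac{r(p-j)}3\log\frac{(p-j)K}{1700\,p\,\kappa}-2 .
$$

*Proof.* We first recover $B$ from $A$. Let $\hat\Sigma=(A^TA)^{-1}$ and $\hat B=\hat\Sigma_{21}\hat\Sigma_{11}^{-1}$, with $\hat B=0$ if $A$ is singular. For $M\in\mathbb R^{r\times p}$, put $Q_M=(-M\ \ \mathbb I)$. Then
$$
Q_M\Lambda\Lambda^TQ_M^T=(M-B)(M-B)^T+\sigma^2\mathbb I,
$$
and $M=\hat B$ minimizes $Q_M\hat\Sigma Q_M^T$ in the PSD order. If $A$ is a $\kappa$-preconditioner, then $\lambda\hat\Sigma\preceq\Lambda\Lambda^T\preceq\kappa\lambda\hat\Sigma$ for some $\lambda>0$. In that case
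$$
Q_{\hat B}\Lambda\Lambda^TQ_{\hat B}^T\preceq\kappa\lambda\,Q_{\hat B}\hat\Sigma Q_{\hat B}^T\preceq\kappa\lambda\,Q_B\hat\Sigma Q_B^T\preceq\kappa\sigma^2\mathbb I .
$$
So the event $E=\{\|\hat B-B\|_F^2\le r\kappa\sigma^2\}$ has probability at least $2/3$.

Now consider the law under which $B$ and $A$ keep their conditional distributions given $\mathbf W$, but are conditionally independent. Restrict $B$ to the orthogonal complement of the $j$ covariates in $\mathbf W$. Without the conditioning on $\|B\|\le4$, this restriction has $m=r(p-j)$ i.i.d. $\mathcal N(0,1/p)$ coordinates given $\mathbf W$. A ball of radius $a$ in $\mathbb R^m$ has volume at most $(2\pi ea^2/m)^{m/2}$, and hence probability at most $(epa^2/m)^{m/2}$. The conditioning at most doubles probabilities. Under this law, $E$ therefore has probability at most $2\eta$, where
$$
\eta=\left(\frac{e\,p\,\kappa\,\sigma^2}{p-j}\right)^{m/2}.
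$$
Data processing gives $I(\Sigma;A\mid\mathbf W)\ge\frac23\log\frac1{2\eta}-\log2$. It remains to substitute $\sigma^2=625/K$. ∎

### 3.2 The Information in One Update

Here an element may be a single sample or a block, with density $P_\Sigma$. Each ghost is distributed like an element. For a distribution $\mu$ on $\mathcal S_K$, define
$$
f_\mu(w_1,\dots,w_j)=\int\prod_{i=1}^jP_\Sigma(w_i)\,d\mu(\Sigma),\qquad
\ell_\mu(w\mid w_{1:j})=\log\frac{f_\mu(w_{1:j},w)}{f_\mu(w_{1:j})}.
$$

**Lemma 3.2.** *Fix any online algorithm, any prior $\mu$ on $\mathcal S_K$, and $j\ge0$. Let $\Phi_t=I(\Sigma;S_t\mid W_{1:j+1})$, and let $\mu_t$ be the posterior of $\Sigma$ given $S_t$. Then*
$$
\Phi_t-\Phi_{t-1}\ \le\ \mathbb E\,\ell_{\mu_t}(X_t\mid W_{1:j})-\mathbb E\,\ell_{\mu_t}(W_{j+1}\mid W_{1:j}).
$$

*Proof.* For a tuple $\mathbf w$ of $j+1$ elements, define
$$
\imath(\Sigma,S_t,\mathbf w)=\log\frac{d\mu_t}{d\mu}(\Sigma)+\log f_\mu(\mathbf w)-\log f_{\mu_t}(\mathbf w).
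$$
Each term is integrable in the expectations below. Indeed, $I(\Sigma;S_t)\le I(\Sigma;X_{1:t})<\infty$, and the logarithm of any mixture over $\mathcal S_K$ is bounded in absolute value by a fixed quadratic in $\mathbf w$.

By Bayes' rule, $e^\imath$ is the density of the posterior of $\Sigma$ given $S_t$ and $W_{1:j+1}=\mathbf w$, relative to the posterior given $W_{1:j+1}=\mathbf w$ alone. Hence
$$
\Phi_t=\mathbb E\,\imath(\Sigma,S_t,W_{1:j+1}).
$$
In particular, for every state and every $\mathbf w$, the function $e^\imath$ integrates to one against $\mu(\cdot\mid\mathbf w)$.

Now replace the last ghost by the record just read, and set $\mathbf W'=(W_{1:j},X_t)$. The triple $(\Sigma,S_{t-1},\mathbf W')$ has the same law as $(\Sigma,S_{t-1},W_{1:j+1})$. Therefore
$$
\mathbb E\,\imath(\Sigma,S_t,\mathbf W')\ \le\ I(\Sigma;S_t\mid\mathbf W')\ \le\ I(\Sigma;S_{t-1}\mid\mathbf W')\ =\ \Phi_{t-1}.
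$$
The first inequality is Fact 2.4. The second is data processing, since $S_t$ is a randomized function of $S_{t-1}$ and $\mathbf W'$.

Subtract the two displays. The terms $\log(d\mu_t/d\mu)$, $\log f_\mu$, and $\log f_{\mu_t}(W_{1:j})$ have the same expectation in both, and what remains is the claim. ∎

## 4 Fluctuations of the Predictive Density

In this section, elements are single samples, $d\ge16$, and $1\le K\le e^d$. Let $N=\lfloor d/8\rfloor$. For a distribution $\mu$ on $\mathcal S_K$, define
$$
\psi_{\mu,\Sigma}(w)=\frac1N\sum_{j=N}^{2N-1}\ \mathbb E_{W_{1:j}\sim\mathcal N(0,\Sigma)^{\otimes j}}\ \ell_\mu(w\mid W_{1:j}).
$$

**Theorem 4.1.** *For every distribution $\mu$ on $\mathcal S_K$,*
$$
\mathbb E_{\Sigma\sim\mu}\sqrt{\operatorname{Var}_{w\sim\mathcal N(0,\Sigma)}\psi_{\mu,\Sigma}(w)}\ \le\ C\sqrt d\,\log^3d .
$$

We fix $\mu$ and drop it from the notation. The function $e^{\ell(\cdot\mid w_{1:j})}$ is a mixture of Gaussian densities with covariance at least $\mathbb I$, so $\ell\le0$. Lower bounds on $\ell$ come from comparing it with other predictors.

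**Lemma 4.2.** *Let $g(w\mid w_{1:j})$ be a positive conditional probability density that does not depend on $\Sigma$. There is a function $Z(\Sigma)\ge0$ with $\mathbb E_\mu Z=1$ such that the following holds. For every $\Sigma$, and every law $\nu$ of $(w_{1:j},w)$ under which $\log g-\ell$ is integrable,*
$$
\mathbb E_\nu[\log g-\ell]\ \le\ \mathrm{KL}\big(\nu\,\|\,\mathcal N(0,\Sigma)^{\otimes(j+1)}\big)+Z(\Sigma).
$$

*Proof.* Let $Z(\Sigma)$ be the expectation of $ge^{-\ell}$ under $\mathcal N(0,\Sigma)^{\otimes(j+1)}$. Then $\mathbb E_\mu Z=\int f(w_{1:j})\,g(w\mid w_{1:j})=1$. Apply Fact 2.4 and use $\log Z\le Z$. ∎

The law $\nu$ may depend on $\Sigma$ arbitrarily, and we will rely on this.

From now on we fix $\Sigma$ and write each sample as $w=\Sigma^{1/2}x$. We regard $f$, $\ell$, and $\psi$ as functions of the whitened vectors $x$, without changing their values. Let $G_j$ be a $d\times j$ standard Gaussian matrix, and let $z\sim\mathcal N(0,\mathbb I)$. Put
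$$
\psi_j(x)=\mathbb E\,\ell(x\mid G_j),\qquad\psi=\frac1N\sum_{j=N}^{2N-1}\psi_j,\qquad\bar\psi=\mathbb E\,\psi(z).
$$
The letter $Z$ denotes a nonnegative function of $\Sigma$ alone with $\mathbb E_\mu Z\le C$. It may change from line to line.

### 4.1 Decay of the Hermite Coefficients

**Lemma 4.3.** *The function $\psi$ is even. There is $M=M(\Sigma)$ with $\mathbb E_\mu M\le Cd^3$ such that, for every even $q\ge2$,*
$$
\|\psi^{(\ge q)}\|_2\le M\sqrt{(q-1)!!}\ N^{-q/4}.
$$

*Proof.* Fix $j$. Let $G=G_{j+1}$ and $L_j(G)=\log f(G)$. A product of identical centered Gaussian densities depends on $G$ only through $GG^T$. So $L_j$ is invariant under right multiplication by orthogonal matrices. It follows that $\psi_j$ is even, and that for every unit vector $a\in\mathbb R^{j+1}$,
$$
\mathbb E[L_j(G)\mid Ga]=\psi_j(Ga)+\text{constant}.
$$
Let $\varphi=\psi_j^{(\ge q)}$, which has mean zero. Let $a,a'$ be independent uniform unit vectors. Then
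$$
\|\varphi\|_2^2=\mathbb E_G\big[L_j(G)\,\mathbb E_a\varphi(Ga)\big]\le\|L_j\|_2\,\|\mathbb E_a\varphi(Ga)\|_2 .
$$
The vectors $Ga$ and $Ga'$ are standard Gaussians with correlation $\langle a,a'\rangle$. By Facts 2.5 and 2.6,
$$
\|\mathbb E_a\varphi(Ga)\|_2^2=\sum_{i\ge q}\|\varphi^{(i)}\|_2^2\ \mathbb E\langle a,a'\rangle^i\le\|\varphi\|_2^2\,(q-1)!!\,N^{-q/2}.
$$
By the triangle inequality, the stated bound holds with $M=\frac1N\sum_j\|L_j\|_2$.

To bound $M$, let $g$ be the density of $j+1$ samples from $\mathcal N(0,K\mathbb I)$, and let $R=\log(g/f)$. Since $\Sigma\preceq K\mathbb I$,
$$
0\le-L_j(G)\le\tfrac{(j+1)d}2\log(2\pi K)+\tfrac12\|G\|_F^2+\max\{R,0\}.
$$
We have $\max\{R,0\}^2\le2e^R$ and $\mathbb E_\mu\mathbb E_Ge^R=1$. As $\log K\le d$, this gives $\mathbb E_\mu\|L_j\|_2\le Cd^3$. ∎

### 4.2 A Coarse Bound at Every Point

Let $F(x)=\mathbb E_z\psi((x+z)/\sqrt2)$. The next bound is weaker than our goal by a factor of about $\sqrt d$, but it holds for all $x$ simultaneously.

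**Lemma 4.4.** *For every $x\in\mathbb R^d$, we have $|F(x)-\bar\psi|\le V(|x|)$, where*
$$
V(\rho)=C(d\log d+\rho^2)+Z+M\sqrt{e^{\rho^2/(2d^6)}-1}.
$$

*Proof.* Below, $u$ and $v$ are Gaussian vectors, independent of each other and of $G_j$. We write $\mathrm{KL}(u)$ for the divergence of the law of $u$ from $\mathcal N(0,\mathbb I)$. We first prove two inequalities.

*One more ghost changes little on average.* Let $\psi^+=\frac1N\sum_{j=N}^{2N-1}\psi_{j+1}$. Lemma 4.2, with $g$ the density of $\mathcal N(0,K\mathbb I)$, gives
$$
-\mathbb E\psi_N(u)\le\tfrac d2\log(2\pi K)+\tfrac12\mathbb E|u|^2+\mathrm{KL}(u)+Z .
$$
Since $\psi_{2N}\le0$, $N\ge d/16$, and $\log K\le d$, telescoping yields
$$
\mathbb E[\psi^+(u)-\psi(u)]=\tfrac1N\,\mathbb E[\psi_{2N}(u)-\psi_N(u)]\le Cd+\mathbb E|u|^2+\mathrm{KL}(u)+Z .\tag{1}
$$

*Predicting a linear combination.* Fix $a,b>0$. In the original coordinates,
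$$
g(w\mid w_{1:j},w')=b^d\exp\ell(aw'+bw\mid w_{1:j})
$$
is a probability density in $w$ that does not depend on $\Sigma$. Linear combinations commute with whitening, so Lemma 4.2 gives
$$
\mathbb E\,\psi_j(au+bv)\le\mathbb E\,\ell(v\mid G_j,u)+d\log(1/b)+\mathrm{KL}(u)+\mathrm{KL}(v)+Z .\tag{2}
$$
In (1) and (2), the term $Z$ does not depend on the laws of $u$ and $v$.

*The upper bound.* Take $a=b=1/2$, $u\sim\mathcal N(\sqrt2x,\mathbb I)$, and $v\sim\mathcal N(0,\mathbb I)$. Then $au+bv$ has the law of $(x+z)/\sqrt2$. Because $f$ is symmetric in its arguments,
$$
\ell(v\mid G_j,u)=\ell(v\mid G_j)+\ell(u\mid G_j,v)-\ell(u\mid G_j).
$$
The pair $(G_j,v)$ is distributed as $G_{j+1}$. Averaging (2) over $j$ and then applying (1), we get
$$
\begin{aligned}
F(x)&\le\bar\psi+\mathbb E[\psi^+(u)-\psi(u)]+d\log2+|x|^2+Z\\
&\le\bar\psi+C(d+|x|^2)+Z .
\end{aligned}
$$

*The lower bound.* Take $b=d^{-3}$, $a=\sqrt{1-b^2/2}$, $u\sim\mathcal N(0,\mathbb I)$, and $v\sim\mathcal N(x/\sqrt2,\mathbb I/2)$. Now $(G_j,u)$ is distributed as $G_{j+1}$, and $au+bv\sim\mathcal N(bx/\sqrt2,\mathbb I)$. Also, $\mathrm{KL}(v)\le d+|x|^2$. Averaging (2) over $j$ and then applying (1) to $v$, we get
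$$
\begin{aligned}
\mathbb E\,\psi(z+bx/\sqrt2)&\le\mathbb E\psi^+(v)+3d\log d+\mathrm{KL}(v)+Z\\
&\le F(x)+C(d\log d+|x|^2)+Z .
\end{aligned}
$$
The $\chi^2$-divergence of $\mathcal N(bx/\sqrt2,\mathbb I)$ from $\mathcal N(0,\mathbb I)$ is $e^{b^2|x|^2/2}-1$. By Lemma 4.3, $\|\psi-\bar\psi\|_2\le M$. Cauchy–Schwarz then shows that the left side is at least $\bar\psi-M\sqrt{e^{b^2|x|^2/2}-1}$. ∎

### 4.3 Putting Everything Together

We probe the Hessian of $F$ with a random displacement. The displacement may have length of order $\sqrt d$, but it is spread over so many directions that the high-order Taylor terms nearly cancel.

*Proof of Theorem 4.1.* Fix $x$. Fix a PSD matrix $\Gamma$ with $\|\Gamma\|_F=\sqrt N/4$ and eigendecomposition $\sum_i\gamma_iv_iv_i^T$. Let
$$
u=\sum_i\xi_i\sqrt{\gamma_i}\,v_i,
$$
where the $\xi_i$ are independent uniform signs. Then $\mathbb Euu^T=\Gamma$ and $|u|^2=\operatorname{tr}\Gamma\le\sqrt d\,\|\Gamma\|_F\le d$. Define
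$$
h(s)=\mathbb E_uF(x+su)-\bar\psi=\sum_{q\text{ even}}h_qs^q .
$$
This function is entire, and $h''(0)=\langle\nabla^2F(x),\Gamma\rangle$. By Lemma 4.4, $|h|\le V(|x|+\sqrt d)$ on $[-1,1]$.

We next show that $h$ is close to a polynomial of low degree. Let $u'$ be an independent copy of $u$. For even $q\ge2$, Fact 2.6 gives
$$
\|\mathbb Eu^{\otimes q}\|_F^2=\mathbb E\langle u,u'\rangle^q=\mathbb E\Big(\sum_i\gamma_i\xi_i\Big)^q\le(q-1)!!\,\big(\sqrt N/4\big)^q .
$$
Hence
$$
|h_q|\le H_q(x):=\frac{\|\nabla^qF(x)\|_F}{q!}\sqrt{(q-1)!!}\ N^{q/4}\,2^{-q}.
$$
The function $H_q$ does not depend on $\Gamma$. By Fact 2.5 and Lemma 4.3,
$$
\|H_q\|_2\le M\,2^{-q}\,\frac{(q-1)!!}{\sqrt{q!}}\le M\,2^{-q}.
$$
Let $D=\lceil2\log_2d\rceil$, and let $T(x)$ be the sum of $H_q(x)$ over even $q>D$. Then $\|T\|_2\le M/d^2$.

Apply Fact 2.7 to the degree-$D$ Taylor polynomial of $h$. This gives
$$
|\langle\nabla^2F(x),\Gamma\rangle|\le D^2\big(V(|x|+\sqrt d)+T(x)\big).
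$$
Choose $\Gamma$ proportional to the positive part of $\nabla^2F(x)$, and then to its negative part. We obtain, for every $x$,
$$
\|\nabla^2F(x)\|_F\le\frac{8D^2}{\sqrt N}\big(V(|x|+\sqrt d)+T(x)\big).
$$

Now let $x\sim\mathcal N(0,\mathbb I)$. Since $\mathbb Ee^{(|x|^2+d)/d^6}-1\le Cd^{-5}$, the $L^2$ norm of $V(|x|+\sqrt d)$ is at most $Cd\log d+Z+CMd^{-5/2}$. Using $\mathbb E_\mu M\le Cd^3$, we conclude that
$$
\mathbb E_\mu\sqrt{\mathbb E_x\|\nabla^2F(x)\|_F^2}\ \le\ C\sqrt d\log^3d .\tag{3}
$$

Finally, $\psi$ has no components of odd degree. We bound degrees $2$ through $10$ by Fact 2.5 with $q=2$, and the remaining degrees by Lemma 4.3 with $q=12$:
$$
\|\psi-\bar\psi\|_2\le32\sqrt{\mathbb E_x\|\nabla^2F(x)\|_F^2}+CMN^{-3}.
$$
Take the expectation over $\Sigma\sim\mu$ and apply (3). ∎

## 5 Our Lower Bounds

In this section, the algorithm satisfies (P). For every $\Sigma\in\mathcal S_K$, it outputs a $\sqrt K$-preconditioner with probability at least $2/3$.

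### 5.1 The Tight Bound

*Proof of the lower bound in Theorem 1.1.* Taking $K_0\ge e^{16}$ ensures that $d\ge16$. Use the prior $\mu_{p,r}$ with $p=\lceil d/2\rceil$ and $r=\lfloor d/2\rfloor$, and set
$$
\bar\Phi_t=\frac1N\sum_{j=N}^{2N-1}I(\Sigma;S_t\mid W_{1:j+1}).
$$
Then $\bar\Phi_0=0$. Each term has at most $2N\le p/2$ ghosts. For large enough $K_0$, Lemma 3.1 and data processing give $\bar\Phi_n\ge c\,d^2\log K$.

Fix $t$ and write $\psi=\psi_{\mu_t,\Sigma}$. Let $\bar\psi$ be its mean under $\mathcal N(0,\Sigma)$, and let $W$ be a fresh sample. Define
$$
Y=\psi(X_t)-\bar\psi,\qquad Y'=\psi(W)-\bar\psi .
$$
Given $\Sigma$, the ghosts $W_{1:j}$ are independent of $(S_t,X_t,W)$. Averaging Lemma 3.2 over $j$ therefore gives
$$
\bar\Phi_t-\bar\Phi_{t-1}\le\mathbb EY-\mathbb EY'.
$$
By Lemma 2.2, $Y$ and $Y'$ are $(\varepsilon,\delta)$-close. Given $S_t$, the matrix $\Sigma$ has law $\mu_t$, so Theorem 4.1 gives $\mathbb E|Y'|\le C\sqrt d\log^3d$.

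It remains to bound the exponential moments. Let $\ell=\ell_{\mu_t}(W\mid W_{1:j})$, and let $g$ be the density of $\mathcal N(0,K\mathbb I)$. Then $\mathbb E[g(W)e^{-\ell}]=1$ and $\mathbb E\,g(W)^{-1/2}\le(8\pi K)^{d/4}$. By Cauchy–Schwarz,
$$
\mathbb Ee^{-\ell/4}\le\Big(\mathbb E\sqrt{g(W)e^{-\ell}}\ \cdot\ \mathbb E\,g(W)^{-1/2}\Big)^{1/2}\le(8\pi K)^{d/8}.
$$
Since $\psi\le0$, we have $Y\le-\bar\psi$ and $-Y'\le-\psi(W)$. Both upper bounds are averages of conditional expectations of $-\ell$. By Jensen's inequality, Lemma 2.3 applies with $H=\frac d8\log(8\pi K)$.

Summing over $t$, we obtain
$$
c\,d^2\log K\le\bar\Phi_n\le Cn\left(\varepsilon\sqrt d\log^3d+\delta\,d\log K\right),
$$
which is the claimed bound. ∎

### 5.2 Handling Arbitrary Condition Numbers

Now elements are blocks of $k$ samples, and we use the prior $\mu_{d-1,1}$. The unknown is a vector $\beta\in\mathbb R^{d-1}$ with $|\beta|\le4$. Up to a known scalar, a block is a pair $(\mathbf x,\mathbf y)$. Here $\mathbf x$ is a $k\times(d-1)$ standard Gaussian matrix, and $\mathbf y\sim\mathcal N(\mathbf x\beta,\sigma^2\mathbb I)$.

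Let $\phi_s$ be the density of $\mathcal N(0,s^2\mathbb I)$ on $\mathbb R^k$. For a distribution $\mu$ on $\{|\beta|\le4\}$, define
$$
f_\mu(\mathbf y\mid\mathbf x)=\int\phi_\sigma(\mathbf y-\mathbf x\beta')\,d\mu(\beta'),
$$
and let $U_\mu(\beta)$ be its expectation for a block drawn with parameter $\beta$. Convolving the Gaussians gives
$$
U_\mu(\beta)=\int\big(2\pi(|\beta-\beta'|^2+2\sigma^2)\big)^{-k/2}\,d\mu(\beta').
$$
By Markov's inequality, $f_\mu$ is rarely much larger than $U_\mu$. The next lemma shows that it is rarely much smaller.

**Lemma 5.1.** *Let $\beta\sim\mu$, and let $(\mathbf x,\mathbf y)$ be a block drawn with parameter $\beta$. Then*
$$
\mathbb E\sqrt{U_\mu(\beta)/f_\mu(\mathbf y\mid\mathbf x)}\le3^k\log_2K .
$$

*Proof.* Let $\rho_i=2^i\sigma$ for $0\le i\le\lceil\log_2(8/\sigma)\rceil$. There are at most $\log_2K$ such scales. Let $\mathcal B_i$ be the ball of radius $\rho_i$ around $\beta$, and put $U_i=\rho_i^{-k}\mu(\mathcal B_i)$. Assigning each $\beta'$ to the smallest ball that contains it shows that $U_\mu(\beta)\le\sum_iU_i$.

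We compare $f_\mu$ with the coarser predictor
$$
g_i(\mathbf y\mid\mathbf x)=\int\phi_{2\rho_i}(\mathbf y-\mathbf x\beta')\,d\mu(\beta').
$$
It is a conditional density, so $\mathbb E[g_i/f_\mu]=1$. Almost surely $\mu(\mathcal B_i)>0$. Restricting the integral to $\mathcal B_i$ and applying Jensen's inequality gives
$$
\frac{U_i}{g_i}\le(8\pi)^{k/2}\ \mathbb E_{\beta'\sim\mu(\cdot\mid\mathcal B_i)}\exp\frac{|\mathbf y-\mathbf x\beta'|^2}{8\rho_i^2}.
$$
For fixed $\beta$ and $\beta'\in\mathcal B_i$, the coordinates of $\mathbf y-\mathbf x\beta'$ are independent centered Gaussians of variance at most $2\rho_i^2$. So the exponential has mean at most $2^{k/2}$, and $\mathbb E[U_i/g_i]\le(16\pi)^{k/2}\le9^k$.

By Cauchy–Schwarz, $\mathbb E\sqrt{U_i/f_\mu}\le3^k$. Summing over $i$ completes the proof. ∎

*Proof of the lower bounds in Theorems 1.2 and 1.3.* Let $W$ be one ghost block, and let $\Phi_t=I(\Sigma;S_t\mid W)$. The hypothesis on $K$ gives $(d-1-k)/(d-1)\ge K^{-1/3}$. By Lemma 3.1, $\Phi_n\ge c(d-1-k)\log K$.

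Fix $t$. Let $Y$ and $Y'$ be the values of
$$
\log\frac{f_{\mu_t}(\mathbf y\mid\mathbf x)}{U_{\mu_t}(\beta)}
$$
on the blocks $X_t$ and $W$, respectively. They are $(\varepsilon,\delta)$-close by Lemma 2.2. Lemma 3.2 with $j=0$ gives $\Phi_t-\Phi_{t-1}\le\mathbb EY-\mathbb EY'$, because the density of $\mathbf x$, the known scaling, and $U_{\mu_t}(\beta)$ all cancel in expectation.

By the definition of $U$, we have $\mathbb Ee^{Y'}=1$. Applying Lemma 5.1 to each posterior gives $\mathbb Ee^{-Y'/2}\le3^k\log_2K$. Therefore
$$
\mathbb E|Y'|\le1+2\log\big(1+3^k\log_2K\big)\le C(k+\log\log K).
$$
Moreover, $e^Y\le(\sqrt{66}/\sigma)^k\le K^{k/2}$ always. So Lemma 2.3 applies with $H=Ck\log K$. Summing over $t$,
$$
c\,(d-1-k)\log K\le Cn\big(\varepsilon(k+\log\log K)+\delta k\log K\big).
$$
This is the lower bound of Theorem 1.3.

Setting $k=1$ and enlarging $K_0$ gives the first part of Theorem 1.2. An algorithm for $K=\infty$ works for every finite $K$. Letting $K\to\infty$ gives $n^*(d,\infty)\ge cd/\delta$. ∎

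## Appendix A: Pan-Private Preconditioners

**The trivial algorithm.** Store each record independently with probability $\delta$. Executions on neighboring streams can be coupled so that they agree unless the changed record is stored. The algorithm is therefore $(0,\delta)$-pan-private. With $n=Cd/\delta$, the inverse square root of the empirical covariance of the stored records is a $2$-preconditioner with probability $2/3$. This proves the $O(d/\delta)$ bounds in Theorems 1.1 and 1.2.

**Noisy sums.** The other algorithms run in phases on disjoint parts of the stream. A phase chooses a function $\varphi$ from the results of earlier phases. It initializes an accumulator with noise, adds $\varphi(X_i)$ for each of its elements, and adds an independent copy of the noise at the end. It keeps only the final value.

Suppose that one copy of the noise makes the sum $(\varepsilon,\delta)$-differentially private. Then the whole algorithm is $(\varepsilon,\delta)$-pan-private, by the standard argument [DNPRY10, AJM20]. If the state is exposed after the changed element and within its phase, the first copy protects that element, and everything later is post-processing. Otherwise, the second copy protects it.

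The following version of the preconditioner of [KLSU19] completes the proof of Theorem 1.1.

**Proposition A.1.** *Let $T=\lceil\log_4K\rceil+1$ and $0<\eta\le1/3$. There is an $(\varepsilon,\delta)$-pan-private algorithm that, for every $\Sigma\in\mathcal S_K$, outputs $A$ with $\mathbb I/2\preceq A\Sigma A^T\preceq\mathbb I$ with probability $1-\eta$. It uses $Tm$ samples, where*
$$
m=O\left(\frac{d\sqrt{(d+\log(T/\eta))\log(2/\delta)}}{\varepsilon}+\log\frac T\eta\right).
$$

*Proof.* Start with $A=K^{-1/2}\mathbb I$. We maintain the invariant $\Gamma:=A\Sigma A^T\preceq\mathbb I$. In each phase, sum $vv^T\mathbf 1\{|v|^2\le C_1d\}$ over $m$ samples, where $v=AX_i$. Use symmetric Gaussian noise whose entries have standard deviation $O(d\sqrt{\log(2/\delta)}/\varepsilon)$. Divide the result by $m$ to obtain $\hat\Gamma$.

By Cauchy–Schwarz and Markov's inequality, the truncation bias has spectral norm at most $\sqrt{3/C_1}$. This is at most $1/24$ for a suitable constant $C_1$. By standard bounds for subgaussian sample covariances and Gaussian matrices [Ver12], the sampling error and the noise are also at most $1/24$ each, with probability $1-\eta/T$.

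On this event, $H=\hat\Gamma+\mathbb I/8$ satisfies $\Gamma\preceq H\preceq\Gamma+\mathbb I/4$. Replace $A$ by $H^{-1/2}A$. This preserves the invariant. It changes $\kappa=1/\lambda_{\min}(\Gamma)$ to at most $1+\kappa/4$. After $T$ phases, $\kappa\le4/3+K/4^T\le2$. ∎

*Proof of the upper bound in Theorem 1.3.* We use histograms over countably many intervals. Each counter receives truncated Laplace noise of magnitude at most $\tau=O(\log(2/\delta)/\varepsilon)$, which makes the sum $(\varepsilon,\delta)$-differentially private [GDGK20]. We return the bin with the largest counter among those exceeding $2\tau$.

Suppose some bin has probability at least a constant $c_0$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\tau+\log(1/\eta))$ elements then suffice to return a bin of probability at least $c_0/2$, except with probability $\eta$. This step uses the unlimited memory allowed by the model.

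We precondition one coordinate at a time. Suppose that the first $p<d$ coordinates have been transformed into a vector $x$ with covariance $\Gamma$, where $\mathbb I/2\preceq\Gamma\preceq\mathbb I$. The next coordinate is $y=\beta^Tx+sz$, for unknown $\beta$ and $s>0$ and an independent standard Gaussian $z$.

1. From $p+1$ samples of a block, compute the norm of the least-squares residual. It is distributed as $s|z|$. A histogram with bins $[2^i,2^{i+1})$ returns $\hat s=\Theta(s)$.
2. From $p$ samples of a block, compute the interpolating vector $\mathbf x^{-1}\mathbf y$. Its $i$-th coordinate is Cauchy with location $\beta_i$ and scale $s\sqrt{(\Gamma^{-1})_{ii}}=\Theta(s)$. For each $i$, a histogram on fresh blocks with bins of width $\hat s$ returns $\hat\beta_i=\beta_i\pm O(s)$.
3. The vector $\big(x,(y-\hat\beta^Tx)/\hat s\big)$ is the image of $(x,z)$ under a triangular matrix. This matrix and its inverse both have norm $O(\sqrt d)$, so the new covariance has eigenvalues in $[c/d,Cd]$. Apply Proposition A.1 with $K=O(d^2)$, using one sample per block. This restores the invariant for $p+1$ coordinates.

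Give each subroutine failure probability $c/d^2$. The $d$ stages then succeed together with probability at least $2/3$, and they use $d^{5/2}\cdot\mathrm{polylog}(d,1/\delta)/\varepsilon$ blocks in total. ∎
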